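# Neural Network Gauge Fields Above Two Dimensions: Continuous, Euclidean-Invariant, Reflection-Positive Holonomies Are Flat

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harvey has shown that in $d\ge2$ a mean-square continuous scalar ensemble of finite variance is trivial if it is Euclidean invariant and reflection positive, and has asked whether this relaxes at higher spin. We show that for gauge fields, described by their holonomies, it relaxes by exactly one dimension. Consider a random $U(n)$ holonomy on polygonal paths in $d\ge3$. Suppose that its Wilson loops are Euclidean invariant in law, that their expectations are continuous in the vertices, and that reflection positivity holds, including for Wilson lines ending on the reflection plane. We prove that the holonomy is flat. No gauge potential, moment bound, modulus of continuity or action is assumed, so the obstruction applies to every network with continuous output, at any width and depth and for any prior. For $U(1)$, or when the holonomy in a hyperplane is irreducible, positivity for gauge-invariant observables is enough. Examples show that the theorem fails in $d=2$, and fails if one drops rotation invariance, continuity or positivity for open lines.

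## 1 Introduction

Neural network field theory (NN-FT) describes a Euclidean field by an architecture together with a distribution for its parameters [1]. Each draw is usually an ordinary function, whereas a quantum field is a distribution. Harvey [2] turned this difference into a theorem: in $d\ge2$, a scalar ensemble whose two-point function is finite, continuous, Euclidean invariant and reflection positive is spatially constant. This is a Euclidean counterpart of Wightman's result that a quantum field has no value at a point [3]. Related obstructions for scalar networks of finite width appear in [4, 5].

Harvey leaves open whether the theorem relaxes at higher spin. Without gauge redundancy it does not, for a short reason. If a component $f$ of a tensor field is odd under a reflection $\Theta$, positivity requires $-\mathbb E[f(\Theta x)f(x)]\ge0$. Moving $x$ onto the reflection plane gives $f=0$. In a representation of $O(d)$ with no invariant vector, such components span the whole field.

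The question has real content for gauge fields, which have recently been realised as networks [6]. The potential $A_\mu$ need not be reflection positive or covariant, and its variance depends on the gauge. The natural variables are the holonomies
$$U(\gamma)=\mathcal P\exp\Big(i\int_\gamma A\Big).\tag{1.1}$$
These are unitary, so they have finite variance however singular $A$ is. One might therefore hope that an ensemble of holonomies could be an exact quantum gauge theory. Axioms of this kind were proposed in [7], and two-dimensional Yang–Mills theory is such an ensemble [8].

We prove that in $d\ge3$ a continuous, Euclidean-invariant and reflection-positive ensemble of holonomies is flat. The assumptions are listed in Theorem 2.1. As Table 1 shows, the obstruction begins for both scalars and gauge fields when the basic observable has two transverse directions.

| Field | Observable | Non-trivial ensembles exist | Only trivial ensembles exist |
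|---|---|---|---|
| Scalar | value at a point | $d=1$ | $d\ge2$ [2] |
| Gauge | holonomy along a line | $d=2$ | $d\ge3$ (Theorem 2.1) |

*Table 1. Continuous, Euclidean-invariant, reflection-positive ensembles.*

Wilson loops are known to need renormalisation in perturbation theory [9], and rigorous work in three dimensions smooths the field before forming them [10]. We know of no earlier non-perturbative proof that every theory must give up continuous unitary holonomies. The closest results are the consequences of lattice reflection positivity [11] found by Seiler [12] and Bachas [13], and their extensions [14]. They imply that the static potential is concave, and that the expectation of a small square differs from one by at least a multiple of its area unless all rectangles are trivial. Those bounds also hold in two-dimensional Yang–Mills theory, so they cannot give flatness.

Our proof treats long parallel Wilson lines as a scalar field on the transverse plane. Nussinov [15] used this picture, neglecting the ends of the lines, to argue for positivity properties of the static potential. We apply to it a version of Harvey's transverse smearing argument that tolerates errors. The main new work is to control the ends. It rests on an inequality, Proposition 2.3, which bounds every loop in terms of long rectangles of a single width.

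The obstruction is stated in Section 2 and applied to networks in Section 3. Section 4 treats two dimensions, Section 5 tests the other assumptions, and Section 6 concludes. The main proofs are in the appendices.

## 2 The Obstruction

A *path* is a polygonal line $[x_0,\dots,x_k]$ in $\mathbb R^d$. We identify paths that differ by a vertex collinear with its two neighbours, in any order along the line, and we identify $[x,x]$ with the trivial path $1$. Paths are composed from left to right, and the reversed path is the inverse. A *loop* is a closed path, and $(x,y,z)$ denotes the triangle $[x,y,z,x]$.

A *holonomy ensemble* is a family of random matrices $U(\gamma)\in U(n)$ such that $U(\gamma\gamma')=U(\gamma)U(\gamma')$ almost surely, for each composable pair. Every compact Lie group, including every finite group, embeds in some $U(n)$. Write $\operatorname{tr}=n^{-1}\operatorname{Tr}$. The *Wilson loops* are the random variables $\operatorname{tr}U(\gamma)$ for loops $\gamma$, and we set
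$$W(\gamma)=\mathbb E\operatorname{Re}\operatorname{tr}U(\gamma),\qquad \psi(\gamma)=1-W(\gamma)=\tfrac12\,\mathbb E\operatorname{tr}|U(\gamma)-1|^2 .\tag{2.1}$$
The ensemble is *flat* if $\psi=0$, that is, if each loop has holonomy $1$ almost surely.

Let $H$ be a closed half-space. We call its boundary the *mirror* and write $\Theta$ for the reflection in it. An *observable of $H$* is a bounded measurable function $F$ of the Wilson loops contained in $H$, and $\Theta F$ is the same function of the reflected loops. Reflection positivity is the inequality
$$\sum_{i,j}\mathbb E\Big[F_i\,\overline{\Theta F_j}\;\operatorname{tr}U\big(\gamma_i(\Theta\gamma_j)^{-1}\big)\Big]\ \ge\ 0 .\tag{2.2}$$
Here $a,b$ are any two points of the mirror, the $\gamma_i$ are finitely many paths in $H$ from $a$ to $b$, and the $F_i$ are observables of $H$.

For the trivial path, (2.2) reads $\mathbb E[F\,\overline{\Theta F}]\ge0$, which we call *gauge-invariant positivity*. The general case says that states with a static quark at $a$ and an antiquark at $b$ have non-negative norm. This is the positivity used in [12, 13]. It holds in Wilson's lattice theory, where the two sides of a plane of sites are independent mirror copies once the links in the plane are fixed.

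**Theorem 2.1.** *Let $d\ge3$, and assume the following.*

- **(G1)** *$U$ is a holonomy ensemble with values in $U(n)$.*
- **(G2)** *The joint law of the Wilson loops is invariant under translations, rotations and reflections.*
- **(G3)** *$W(x,y,z)$ is a continuous function of the vertices of the triangle.*
- **(G4)** *Inequality (2.2) holds for one, and hence every, half-space.*

*Then $U$ is flat.*

The proof is in Appendix A. In many cases the open lines in (G4) need not be assumed.

**Corollary 2.2.** *Let $d\ge3$, and assume (G1)–(G3) and gauge-invariant positivity. Suppose that the holonomies of some countable family of loops, with a common base point and in a common hyperplane, almost surely act irreducibly on $\mathbb C^n$. Then $n=1$ and $U$ is flat. For $n=1$ the irreducibility assumption is automatic.*

*Proof.* Take the hyperplane as the mirror and move the base point to $a$. By Burnside's theorem, the holonomies of words in the given loops span all $n\times n$ matrices. Gram–Schmidt produces from them a basis $E_1,\dots,E_{n^2}$ that is orthonormal for $\operatorname{tr}(XY^*)$. The coefficients are measurable functions of Wilson loops in the mirror, and so are fixed by $\Theta$.

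Each $f_l=\sum_iF_i\operatorname{tr}\big(U(\gamma_i[b,a])E_l^*\big)$ is then an observable of $H$. By Parseval's identity the left side of (2.2) equals $\sum_l\mathbb E[f_l\overline{\Theta f_l}]\ge0$. Theorem 2.1 gives flatness, and a flat holonomy is irreducible only if $n=1$. $\square$

The main tool concerns only the function $W$. Call a real function $W$ on loops in $\mathbb R^3$ *admissible* if it has three properties.

1. It equals $1$ on trivial loops, and is invariant under reversal, conjugation by paths and rigid motions (including reflections).
2. The matrix $W(\gamma_i\gamma_j^{-1})$ is positive semi-definite for paths $\gamma_i$ with common endpoints.
3. The matrix $W(\gamma_i(\Theta\gamma_j)^{-1})$ is positive semi-definite for paths as in (2.2).

Both matrices are symmetric by the first property. Under (G1), (G2) and (G4), the function (2.1) is admissible. We continue to write $\psi=1-W$, and use $W(r,L)$ and $\psi(r,L)$ for an $r\times L$ rectangle.

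**Proposition 2.3.** *If $W$ is admissible, then for every loop $\gamma$ in $\mathbb R^3$ and every $r>0$,*
$$\psi(\gamma)\ \le\ 2\sup_{L>0}\psi(r,L).\tag{2.3}$$

No continuity is required. The proof, in Appendix B, is independent of Appendix A.

## 3 Consequences of the Obstruction in $d\ge3$

Following [2], we distinguish theories defined at finite width $N$ from those defined by a limit, and quantum from effective field theories.

### 3.1 (QFT | finite $N$)

Let the Hermitian matrices $A_\mu(x)$ be the output of a network that is continuous in $x$ for almost every draw. Then (1.1) satisfies (G1). Each Wilson loop is bounded and depends continuously on its vertices, so dominated convergence gives (G3). If the ensemble also satisfies (G2) and (G4), it is flat.

The depth, width and prior play no role. In particular, neither heavy-tailed weights nor correlations between neurons evade the obstruction.

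### 3.2 (QFT | the limit)

Suppose that the limit of infinite width and infinite cut-off is a holonomy ensemble satisfying (G2) and (G4). If it is not flat, its triangle expectation $W(x,y,z)$ is discontinuous. No sequence of continuous networks can then converge to it uniformly on bounded sets of triangles.

The theorem places no restriction on smeared or multiplicatively renormalised Wilson loops, which need not satisfy (G1). It therefore does not conflict with the expected existence of Yang–Mills theory.

### 3.3 The effective versions

Consider a non-flat ensemble at finite cut-off that satisfies (G1)–(G3). It must violate (2.2), and for $U(1)$ it must already do so on gauge-invariant observables. As in the scalar case, the theorem does not locate the scale of the violation. An effective interpretation remains possible.

## 4 Two Dimensions

In $d=2$ the four assumptions are compatible, and finitely many neurons suffice in each bounded region. The example is the Poisson vortex gas, a known holonomy field [8, 16], written as a network. Let the biases $b_i$ be a Poisson process of intensity $\rho$. Let the output weights $q_i$ be iid and symmetric, with $\mathbb E\cos q_i<1$. In a bounded convex window, set
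$$A(x)=\sum_i q_i\,\frac{(x-b_i)^\perp}{2\pi|x-b_i|^2},$$
where the sum runs over the finite, random number of biases in the window. For a loop in the window,
$$U(\gamma)=\exp\Big(i\sum_iq_i\operatorname{wind}(\gamma,b_i)\Big).\tag{4.1}$$
Enlarging the window does not change (4.1), so it defines $U$ on all loops. We extend it to open paths by joining their endpoints to the origin with straight segments.

Additivity of the winding number gives (G1). The symmetry of the weights and of the Poisson process gives (G2). For a simple loop,
$$W(\gamma)=e^{-\kappa\operatorname{Area}(\gamma)},\qquad \kappa=\rho\,(1-\mathbb E\cos q_i)>0,$$
which gives (G3) and shows that the ensemble is not flat.

For any $U(1)$ ensemble the left side of (2.2) equals
$$\mathbb E\big[X\,\overline{\Theta X}\big],\qquad X=\sum_iF_i\,U(\gamma_i[b,a]).\tag{4.2}$$
Here $X$ and $\Theta X$ depend on the neurons in opposite half-planes. They are independent with the same law, so (4.2) equals $|\mathbb EX|^2$ and (G4) holds. Like two-dimensional Yang–Mills theory, this ensemble confines static charges and has no propagating particles.

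## 5 Three Ways Forward

We return to $d\ge3$ and weaken the assumptions one at a time.

### 5.1 Escape one: give up rotation invariance

Take an independent copy $U^{\mu\nu}$ of (4.1) for each coordinate plane, and let $\pi_{\mu\nu}$ be the projection onto that plane. Put
$$U(\gamma)=\prod_{\mu<\nu}U^{\mu\nu}(\pi_{\mu\nu}\gamma).$$
This ensemble satisfies (G1) and (G3), is invariant under translations and the hypercubic group, and has an area law in each coordinate plane.

It also satisfies (2.2) across every mirror $x^\mu=\text{const}$. The copies that do not involve $\mu$ give the same holonomy to a loop and to its reflection. Conditionally on them, $X$ and $\Theta X$ in (4.2) are independent with the same law.

### 5.2 Escape two: give up continuity

Place an independent Poisson process of rate $m/2>0$ on every straight line. Let $U([x,y])$ be $+1$ or $-1$ according to whether the process on the line through $x$ and $y$ has an even or odd number of points between them. Then (G1) and (G2) hold. Conditioning on the lines inside the mirror gives (G4) as before.

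A simple loop has $W(\gamma)=e^{-m\operatorname{Length}(\gamma)}$. Small triangles are nearly trivial, but long thin ones are not. Thus (G3) cannot be replaced by the condition that $W\to1$ for small triangles.

### 5.3 Escape three: give up positivity for static charges

Let $M_\mu$ generate rotations of $\mathbb R^d\oplus\mathbb R$ in the plane of the $\mu$-th axis and the extra axis. Put
$$U([x,y])=\exp\sum_\mu(y-x)^\mu M_\mu .$$
An element $R\in O(d)$ acts on this connection by conjugation with $R\oplus1$. The Wilson loops are therefore deterministic, continuous and Euclidean invariant, and gauge-invariant positivity holds trivially. The connection is not flat, because the $M_\mu$ do not commute. Hence the open lines cannot be removed from (G4) in general.

## 6 Conclusion

The obstruction of [2] extends from points to lines. Under (G1)–(G4), non-flat gauge fields exist in two dimensions and in no higher dimension. The examples show that rotation invariance, continuity and positivity for open lines are each needed.

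Two questions remain open. With only gauge-invariant positivity and no irreducibility assumption, must each Wilson loop almost surely equal its translates, as in Section 5.3? And does the pattern of Table 1 continue, with holonomies of $p$-form fields obstructed exactly when $d\ge p+2$?

## A Proof of Theorem 2.1

Every loop is a product of triangles, and every triangle lies in a three-dimensional affine subspace. The assumptions restrict to that subspace, so we take $d=3$.

Steps 1–5 show that $\psi$ vanishes on small triangles at least as fast as a power of their size. Step 6 uses this to control the ends of a long rectangle, and shows that thin rectangles are nearly trivial uniformly in their length. Proposition 2.3 then gives flatness.

**Step 1: an observable that measures small triangles.**

By (2.1), $\sqrt\psi$ is subadditive on products of loops. It is also invariant under conjugation and reversal. Let $\tau(r)$ be the supremum of $\psi$ over triangles of diameter at most $r$. Cutting a loop into triangles gives
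$$\psi(\gamma)\le M^2\tau(r)\quad\text{if $\gamma$ has $M$ edges and diameter at most $r$.}\tag{A.1}$$
A rectangle consists of two triangles, so it satisfies $\psi\le4\tau(r)$ when its diameter is at most $r$.

By (G2) and (G3), $\tau(r)\to0$ as $r\to0$. Moving one vertex of a loop changes it by two thin triangles. Hence each Wilson loop is mean-square continuous in its vertices.

Define a random triangle $\Delta$, independent of the ensemble, as follows. Take $(0,se_1,y)$, with $s$ uniform in $[1,3]$ and $y$ independently uniform in the disc of radius $2$ about the origin in the $e_1e_2$-plane. Then apply a Haar-random element of $O(3)$. Set
$$J_r(x)=\mathbb E_\Delta\big[1-\operatorname{Re}\operatorname{tr}U(x+r\Delta)\big],\qquad j(r)=\mathbb EJ_r(x),$$
where the average over $\Delta$ is a mean-square integral. This is a scalar field with values in $[0,2]$, and $J_r(x)$ depends only on loops within distance $3r$ of $x$. We claim that
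$$j(r)\le\tau(5r),\qquad \tau(r)\le288\,j(r).\tag{A.2}$$

The first bound holds because $\Delta$ has diameter at most $5$. For the second, rescale to $r=1$ and take a non-degenerate triangle of diameter at most $1$. Choose $z$ uniformly in the unit disc about one vertex, in the plane of the triangle. The triangle is a product of conjugates of the three triangles $(a,b,z)$, one for each edge $[a,b]$.

For each edge, choose $p$ on the ray from $a$ through $b$, with $|p-a|$ uniform in $[2,3]$ and independent of $z$. Since $a,b,p$ are collinear,
$$\sqrt{\psi(a,b,z)}\le\sqrt{\psi(a,p,z)}+\sqrt{\psi(b,p,z)}.$$
Each triangle on the right is congruent to $(0,se_1,y)$, with $s$ uniform on a unit subinterval of $[1,3]$ and $y$ uniform on a unit disc inside the disc of radius $2$. This law has density at most $2\cdot4=8$ relative to the one defining $\Delta$. Each of the six triangles therefore has mean $\psi$ at most $8j(1)$. The original triangle has $\sqrt\psi\le6\sqrt{8j(1)}$, which proves (A.2).

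**Step 2: conditioning on translation-invariant events.**

Let $\mathcal I$ be the $\sigma$-algebra of events that are determined by the Wilson loops and are translation invariant up to null sets. For $\mathcal E\in\mathcal I$, approximate $1_{\mathcal E}$ in mean square by functions of finitely many loops. These can be translated into any half-space without changing the error. Hence $1_{\mathcal E}$ is an observable of every half-space.

Applying (G4) to the odd observable $1_{\mathcal E}-\Theta1_{\mathcal E}$ shows that it vanishes. So $\mathcal E$ is invariant under every reflection, and therefore under every rigid motion. It follows that conditioning on $\mathcal E$ preserves (G1)–(G4) whenever $\mathbb P(\mathcal E)>0$. For (G3) use mean-square continuity, and for (G4) replace $F_i$ by $1_{\mathcal E}F_i$.

Put $\bar J_r=\mathbb E[J_r(0)\mid\mathcal I]$. Since (A.2) holds in every conditioned ensemble, $\bar J_r\le288\bar J_{r_0}$ almost surely whenever $r\le r_0/5$. Fix
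$$k=10368,\qquad\delta=\frac1{2nk},\qquad \mathcal E=\{288\bar J_{r_0}\le\delta\}.$$
By Markov's inequality, $\mathbb P(\mathcal E^c)\le288\tau(5r_0)/\delta$, which tends to zero with $r_0$. It is therefore enough to prove flatness after conditioning on $\mathcal E$, for each sufficiently small $r_0$.

From now on all quantities refer to the conditioned ensemble. In it,
$$\bar J_r\le\delta\quad\text{almost surely, for each }r\le r_0/5.\tag{A.3}$$

**Step 3: distant small loops decorrelate.**

This step derives a familiar consequence of the Källén–Lehmann representation, in a form valid for an observable of finite extent. Fix $r\le r_0/5$ and put $S(|x|)=\mathbb E[J_r(0)J_r(x)]$. The function $S$ is continuous, and $0\le S\le2j(r)$.

Apply (G4) to $J_r(t_1e_1)-J_r(t_2e_1)$ with $t_1,t_2\ge3r$ and mirror $e_1^\perp$. This gives
$$S(2t_1)-2S(t_1+t_2)+S(2t_2)\ge0 .$$
So $S$ is convex on $[6r,\infty)$ and, being bounded, decreases to a limit $S_\infty$. Averaging $J_r(x)$ over large balls and using the mean ergodic theorem gives $S_\infty=\mathbb E\bar J_r^{\,2}$. By (A.3), $S_\infty\le\delta j(r)$.

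Put $S_c=S-S_\infty$. Repeat the argument after smearing $J_r$ with a Gaussian in the two directions along the mirror. For each $\epsilon>0$ it shows that
$$\Phi_\epsilon(t)=\int_0^\infty e^{-\epsilon q}S_c\big(\sqrt{t^2+q}\big)\,dq=2e^{\epsilon t^2}\int_t^\infty e^{-\epsilon s^2}S_c(s)\,s\,ds$$
is convex on $[6r,\infty)$. Its derivative is $2\epsilon t\Phi_\epsilon(t)-2tS_c(t)$. Since $S_c$ vanishes at infinity, $\epsilon\Phi_\epsilon(t)\to0$ as $\epsilon\to0$. Hence $tS_c(t)$ is non-increasing on $[6r,\infty)$, and
$$S(s)\le\Big(\delta+\frac{12r}s\Big)j(r)\le\frac{j(r)}{nk}\qquad\text{for }s\ge24nk\,r.\tag{A.4}$$

**Step 4: the contributions of many small loops add.**

Let $x_i=24nk\,i\,e_1$ for $i=1,\dots,k$. With independent copies $\Delta_i$ of $\Delta$ and independent uniform signs $\varepsilon_i$, define the random loop
$$\Gamma=\prod_{i=1}^k\,[0,x_i]\,(x_i+\Delta_i)^{\varepsilon_i}\,[x_i,0].$$
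Its number of edges and its diameter are bounded in terms of $n$ alone.

Write $U(r\Gamma)=\prod_iV_i^{\varepsilon_i}$, and put $Q_i=1-\frac12(V_i+V_i^*)$. Each $Q_i$ is positive semi-definite, so $\|Q_i\|_{\rm op}\le n\operatorname{tr}Q_i$. Each $1-Q_i$ is a contraction. Averaging over the signs replaces $U(r\Gamma)$ by $P_k$, where $P_l=\prod_{i\le l}(1-Q_i)$ and $P_0=1$.

Telescoping gives $1-P_k=\sum_lP_{l-1}Q_l$ and $\|P_{l-1}-1\|_{\rm op}\le\sum_{i<l}\|Q_i\|_{\rm op}$. Therefore
$$\operatorname{Re}\operatorname{tr}(1-P_k)\ \ge\ \sum_l\operatorname{tr}Q_l-n\sum_{i<l}\operatorname{tr}Q_i\,\operatorname{tr}Q_l .$$
The average of $\operatorname{tr}Q_i$ over $\Delta_i$ is $J_r(rx_i)$. Taking all expectations and using (A.4), we obtain
$$\mathbb E_\Gamma\,\psi(r\Gamma)\ \ge\ kj(r)-n\binom k2\frac{j(r)}{nk}\ \ge\ \frac k2\,j(r)\qquad(r\le r_0/5).\tag{A.5}$$

**Step 5: small loops obey a power law.**

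If $\tau(r)=0$ for some $r>0$, subdividing triangles shows that the ensemble is flat. So assume that $\tau>0$. We claim that there is a $\lambda\ge2$ with
$$\mathbb E_\Gamma\,\psi(r\Gamma)\le9\,\tau(\lambda r)\qquad\text{for all }r>0.\tag{A.6}$$

Suppose not. Then for each integer $m\ge2$ there is an $r_m$ such that
$$\psi_m(\gamma)=\frac{\psi(r_m\gamma)}{\tau(mr_m)}$$
satisfies $\mathbb E_\Gamma\psi_m(\Gamma)>9$. By (A.1), the sequence $\psi_m(\gamma)$ is bounded for each loop $\gamma$. Let $\psi_\infty$ be its pointwise limit along any free ultrafilter. By Step 1, $\psi_\infty\le4$ on every rectangle.

We use Schoenberg's theorem [17, Theorem 3.2.2]. It states that if a real symmetric matrix $D$ satisfies $\sum c_ic_jD_{ij}\le0$ whenever $\sum c_i=0$, then $(e^{-\epsilon D_{ij}})$ is positive semi-definite for every $\epsilon>0$. The matrices $\psi(\gamma_i\gamma_j^{-1})$ and $\psi(\gamma_i(\Theta\gamma_j)^{-1})$ satisfy this hypothesis because $W$ is admissible. The hypothesis survives dilations, positive multiples and limits. Hence $e^{-\epsilon\psi_\infty}$ is admissible.

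Proposition 2.3 now gives $1-e^{-\epsilon\psi_\infty(\gamma)}\le8\epsilon$ for every loop, and letting $\epsilon\to0$ gives $\psi_\infty\le8$. The ultrafilter was arbitrary, so $\limsup_m\psi_m(\gamma)\le8$ for every $\gamma$. By (A.1), $\psi_m(\Gamma)$ is uniformly bounded for large $m$. Fatou's lemma then gives $\limsup_m\mathbb E_\Gamma\psi_m(\Gamma)\le8$, a contradiction. This proves (A.6).

Combining (A.2), (A.5) and (A.6), for $r\le r_0/5$ we have
$$\tau(r)\le\frac{288\cdot18}k\,\tau(\lambda r)=\frac12\,\tau(\lambda r).$$
Since $\tau\le2$, iteration gives a constant $c_0$ such that
$$\tau(r)\le c_0r^\alpha\quad\text{for all }r>0,\qquad\alpha=\frac{\log2}{\log\lambda}.\tag{A.7}$$

**Step 6: thin rectangles are nearly trivial, uniformly in their length.**

Fix $L$ and put $K(s)=W(s,L)$. Write points of $\mathbb R^3$ as $(x,z)$ with $x=(t,y)\in\mathbb R^2$, and take the mirror $t=0$. Consider the paths
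$$\sigma_x=\big[(0,0),(x,0),(x,L),(0,L)\big],$$
which share their endpoints on the mirror.

For $x=(t,0)$ with $t\ge0$, (G4) says that $K(t+t')$ is a positive semi-definite kernel, as in [13]. So $K$ is non-negative and convex. It is also continuous and bounded, with $K(0)=1$, and hence non-increasing. We can therefore write $1-K(s)=\nu((0,s])$ for a positive measure $\nu$ on $(0,\infty)$ of mass at most $1$.

For general $x,x'$, the loop $\sigma_x\sigma_{x'}^{-1}$ differs from an $|x-x'|\times L$ rectangle by two triangles congruent to $(0,x,x')$. If these have diameter at most $3\ell$, subadditivity of $\sqrt\psi$ and the bound $\psi\le2$ give
$$\big|W(\sigma_x\sigma_{x'}^{-1})-K(|x-x'|)\big|\le6\sqrt{\tau(3\ell)}.\tag{A.8}$$
This error does not depend on $L$.

Let $0<t\le\ell$, and put $g_t(u)=K(u)-K(\sqrt{t^2+u^2})\ge0$. Apply (G4) to Riemann sums for
$$\int_0^\ell\big(\sigma_{(t,y)}-\sigma_{(0,y)}\big)\,dy .$$
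The absolute values of the coefficients sum to $2\ell$, so replacing $W$ by $K$ through (A.8) costs at most $24\ell^2\sqrt{\tau(3\ell)}$. Passing to the integral and dividing by $2\ell$ gives
$$\int_0^\ell\Big(1-\frac u\ell\Big)\big(2g_t(u)-g_{2t}(u)\big)\,du\ \ge\ -12\,\ell\sqrt{\tau(3\ell)}.\tag{A.9}$$

The number $g_t(u)$ is the $\nu$-measure of the set of $s$ with $\sqrt{(s^2-t^2)_+}\le u<s$. Fubini's theorem therefore gives
$$B(t):=\frac1t\int_0^\infty g_t(u)\,du=\int h(s/t)\,\nu(ds),\qquad\int_0^\infty u\,g_t(u)\,du\le\frac{t^2}2,$$
where $h(v)=v-\sqrt{(v^2-1)_+}$. We have $0\le h(v)\le\min(v,1/v)$, so $B(t)\to0$ as $t\to0$ by dominated convergence.

The left side of (A.9) is at most $2tB(t)-2tB(2t)+2t^2/\ell$. Hence
$$B(2t)\le B(t)+\frac t\ell+\frac{6\ell}t\sqrt{\tau(3\ell)}.$$
For $t\le1$, choose $\ell=t^{1-\beta}$ with $\beta=\alpha/(4+\alpha)$. Since $(1-\beta)\alpha/2=2\beta$, the bound (A.7) gives
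$$B(2t)\le B(t)+c_1t^\beta .$$
Summing over dyadic scales and using $B(0+)=0$, we get $B(t)\le c_2t^\beta$ for $t\le1$.

Finally, $h\ge\frac12$ on $[\frac12,1]$, so $\nu((t/2,t])\le2B(t)$. A second dyadic sum gives
$$\psi(t,L)=\nu((0,t])\le c_3t^\beta\qquad(t\le1).\tag{A.10}$$
The constants $c_1,c_2,c_3$ depend only on $c_0$ and $\alpha$.

**Step 7: assembly.**

By Proposition 2.3 and (A.10), every loop satisfies $\psi(\gamma)\le2c_3t^\beta$ for all $t\le1$. Hence the conditioned ensemble is flat. Letting $r_0\to0$ in Step 2 shows that the original ensemble is flat. $\square$

## B Rectangles of one width control every loop

This appendix proves Proposition 2.3. Averaging a segment over its parallel translates produces an object that can be seen from either side of a mirror. Reflection positivity forces every such object to equal its mirror image. We use this to build an element $C$ that commutes with all paths and on which every loop acts trivially.

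**Step 1: the Hilbert spaces.**

Give the real span of the paths from $a$ to $b$ the form $\langle\gamma,\gamma'\rangle=W(\gamma\gamma'^{-1})$. Divide by null vectors and complete, to obtain a Hilbert space $\mathcal H_{ab}$. Left and right multiplication by a path, rigid motions, and reversal $X\mapsto X^*$ are isometries between these spaces.

Let $\mathcal C_{ab}$ be the closed convex hull of the paths. Multiplication on either side by a convex combination of paths is a contraction. For such combinations,
$$\|XY-X'Y'\|\le\|X-X'\|+\|Y-Y'\|.$$
The product therefore extends continuously to $\mathcal C_{ab}\times\mathcal C_{bc}\to\mathcal C_{ac}$. It remains associative and compatible with reversal and rigid motions. Left multiplication by $X\in\mathcal C_{ab}$ extends to a contraction $\mathcal H_{bc}\to\mathcal H_{ac}$, whose adjoint is left multiplication by $X^*$.

Say that $X\in\mathcal C_{ab}$ *lies in* a closed half-space if it is a limit of convex combinations of paths in that half-space. This property is preserved by products and by reversal. For a mirror through $a$ and $b$,
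$$X\text{ lies in both half-spaces}\quad\Longrightarrow\quad\Theta X=X.\tag{B.1}$$
Indeed, $Y=X-\Theta X$ is then in the closed span of the paths on one side. Positivity gives $0\le\langle Y,\Theta Y\rangle=-\|Y\|^2$.

**Step 2: parallel elements.**

Write $X+w$ for the translate of $X$ by a vector $w$, and define an isometry of $\mathcal H_{ab}$ by
$$T_wX=[a,a+w]\,(X+w)\,[b+w,b].$$
It respects products and reversal. For a unit vector $u$, the maps $T_{su}$ with $s\in\mathbb R$ form a group. Call $X\in\mathcal C_{ab}$ *$u$-parallel* if this group fixes it.

A $u$-parallel element lies in every half-space that contains $a$ and $b$ and whose mirror is transverse to $u$. To see this, approximate $X$ by a convex combination $X'$ of paths. Then $T_{su}X'$ approximates $X$ equally well, and its paths are in the half-space when $s$ is large and has the appropriate sign.

By (B.1), $X$ is fixed by every mirror through $a$ and $b$ that is transverse to $u$. It is then also parallel in the reflected direction. For any unit vector $u'\ne u$, a mirror with normal $u-u'$ is transverse to $u$ and reflects $u$ to $u'$. We obtain two facts.

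- **(i)** If $a\ne b$ and $X$ is parallel in one direction perpendicular to $b-a$, it is parallel in all such directions.
- **(ii)** If $a=b$ and $X$ is parallel in one direction, it is parallel in all directions. It is then fixed by every mirror through $a$, and so by every rigid motion fixing $a$.

**Step 3: an element that commutes with all paths.**

Fix a vector $v$ of length $r$ and a unit vector $u\perp v$. Let $\Xi\in\mathcal C_{0v}$ be the point of least norm in the closed convex hull of $\{T_{su}[0,v]:s\in\mathbb R\}$. This point is unique, so it is $u$-parallel. By (i) it is parallel in every direction perpendicular to $v$.

The inner product $\langle\Xi,T_{su}[0,v]\rangle$ does not depend on $s$, so $\|\Xi\|^2=\langle\Xi,[0,v]\rangle$. Also $\langle T_{su}[0,v],[0,v]\rangle=W(r,|s|)$. Hence
$$\|\Xi\|^2\ge\inf_{L>0}W(r,L).\tag{B.2}$$

Put $C_0=\Xi\Xi^*\in\mathcal C_{00}$, and let $C_x$ be its translate to $x$. Since $C_0$ is $u$-parallel, (ii) gives
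$$[x,y]\,C_y=C_x\,[x,y],\qquad gC_x=C_{gx}$$
for all points $x,y$ and all rigid motions $g$. This family therefore commutes with every path, and so with every element of every $\mathcal C_{ab}$. We drop the subscript and write $C$.

**Step 4: on $C$, a planar loop equals its mirror image.**

For $k\ge1$, let
$$Z_k=\Xi\,(\Xi+v)\cdots\big(\Xi+(k-1)v\big)\in\mathcal C_{0,kv}.$$
This element is parallel in every direction perpendicular to $v$, and $Z_kZ_k^*=C^k$. For $x,y\in v^\perp$, parallelism reads
$$[x,y]\,(Z_k+y)=(Z_k+x)\,[x+kv,y+kv].$$
Let $\gamma$ be a loop at $0$ in the plane $v^\perp$. Applying this identity to each edge gives $\gamma Z_k=Z_k(\gamma+kv)$, and so
$$C^k\gamma=Z_k\,(\gamma+kv)\,Z_k^*.\tag{B.3}$$

Take a mirror through $0$ at $45^\circ$ to the plane $v^\perp$, and let $H$ be the side containing $v$. The mirror is transverse to some direction in $v^\perp$, so $Z_k$ lies in $H$ by Step 2. For large $k$ the loop $\gamma+kv$ is also in $H$. By (B.3), $C^k\gamma$ lies in $H$ for all large $k$.

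Apply this conclusion to the image of $\gamma$ under $x\mapsto-x$, and then undo that map, which fixes $C_0$. It follows that $C^k\gamma$ also lies in the opposite half-space for all large $k$. By (B.1), $C^k(\gamma-\Theta\gamma)=0$. Left multiplication by $C$ is self-adjoint, so it has the same kernel as its powers. Therefore
$$C\gamma=C\,\Theta\gamma.\tag{B.4}$$
By covariance, (B.4) holds for every planar loop and every mirror through its base point at $45^\circ$ to its plane.

**Step 5: every loop acts trivially on $C$.**

Call a loop *null* if $C\gamma=C$. Null loops are closed under products, reversal and conjugation by paths.

Let $(a,b,c)$ be a non-degenerate isosceles triangle with apex $a$, and let $m$ be the midpoint of $[b,c]$. Choose $b'$ on the normal to the triangle at $m$, with $|b'-m|=|b-m|$. Each of $(a,b,m)$ and $(a,c,m)$ is carried to $(a,b',m)$ by a mirror that contains $[a,m]$ and makes an angle of $45^\circ$ with the triangle. By (B.4),
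$$C\,(a,b,m)=C\,(a,c,m).$$
Multiplying on the right by $(a,m,c)$ shows that $(a,b,c)$ is null.

The median to the hypotenuse cuts a right triangle into two isosceles triangles. The altitude to a longest side cuts any non-degenerate triangle into two right triangles. Every loop is a product of triangles, so every loop is null.

For any loop $\gamma$ we can now write $\gamma-1=(1-C)\gamma-(1-C)$. Since $\langle1,C\rangle=\|\Xi\|^2$ and $\|C\|\le\|\Xi\|$,
$$2\psi(\gamma)=\|\gamma-1\|^2\le4\|1-C\|^2\le4\big(1-\|\Xi\|^2\big).$$
Together with (B.2), this is (2.3). $\square$

## References

[1] J. Halverson, A. Maiti and K. Stoner, *Neural Networks and Quantum Field Theory*, arXiv:2008.08601; J. Halverson, *Building Quantum Field Theories Out of Neurons*, arXiv:2112.04527.

[2] T. R. Harvey, *What Neural Network Field Theory Can and Cannot Realise on a Computer*, arXiv:2608.21523.

[3] A. S. Wightman, *La théorie quantique locale et la théorie quantique des champs*, Ann. Inst. H. Poincaré A **1** (1964) 403.

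[4] C. Ferko and A. Mutchler, *Neural Network Field Theory at Finite Width*, arXiv:2608.21588.

[5] K. Hashimoto et al., *Learning of neural network field theory*, arXiv:2612.39401.

[6] C. Ferko, D. C. Hackett and J. Halverson, *Gauge Fields in Neural Network Field Theory*, arXiv:2611.36751.

[7] A. Ashtekar, J. Lewandowski, D. Marolf, J. Mourão and T. Thiemann, *SU(N) quantum Yang–Mills theory in two dimensions: a complete solution*, J. Math. Phys. **38** (1997) 5453.

[8] T. Lévy, *Two-dimensional Markovian holonomy fields*, Astérisque **329** (2010).

[9] A. M. Polyakov, *Gauge fields as rings of glue*, Nucl. Phys. B **164** (1980) 171; V. S. Dotsenko and S. N. Vergeles, *Renormalizability of phase factors in non-abelian gauge theory*, Nucl. Phys. B **169** (1980) 527.

[10] S. Cao and S. Chatterjee, *A state space for 3D Euclidean Yang–Mills theories*, arXiv:2111.12813; A. Chandra, I. Chevyrev, M. Hairer and H. Shen, *Stochastic quantisation of Yang–Mills–Higgs in 3D*, arXiv:2201.03487.

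[11] K. Osterwalder and E. Seiler, *Gauge field theories on a lattice*, Ann. Phys. **110** (1978) 440.

[12] E. Seiler, *Upper bound on the color-confining potential*, Phys. Rev. D **18** (1978) 482.

[13] C. Bachas, *Concavity of the quarkonium potential*, Phys. Rev. D **33** (1986) 2723.

[14] P. V. Pobylitsa, *Inequalities for Wilson loops, cusp singularities, area law and shape of a drum*, arXiv:hep-th/0702123.

[15] S. Nussinov, *On Some Positivity Properties of the Interquark Potential in QCD*, arXiv:hep-th/0010249.

[16] S. Albeverio, R. Høegh-Krohn and H. Holden, *Stochastic multiplicative measures, generalized Markov semigroups, and group-valued stochastic processes and fields*, J. Funct. Anal. **78** (1988) 154.

[17] C. Berg, J. P. R. Christensen and P. Ressel, *Harmonic Analysis on Semigroups*, Springer (1984).
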